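\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\bsigma}{\boldsymbol{\sigma}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hist}{\mathtt{hist}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

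\title{Superpositions with smooth inner functions\\ need exactly $2d+1$ terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many fixed inner functions $\varphi_q$ are needed to write every function of $d\geq2$ variables as $\sum_q g_q(\varphi_q(\bx))$, when the outer functions $g_q$ are unrestricted. Kolmogorov's $2d+1$ non-smooth functions suffice, and Ismailov asked whether fewer could. We settle the question for continuously differentiable inner functions: $2d$ of them never suffice, whereas $2d+1$ do, and these may be analytic and of Kolmogorov's additive form. We approach the problem through projective histograms, which summarize a multiset by the one-dimensional histograms of its features. In that language, exactly $2d+1$ smooth features are needed to discriminate between all finite multisets in $\bbR^d$.
\end{abstract}

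\section{Introduction}

A superposition computes a function of $d$ variables in two stages: a) fixed inner functions $\varphi_1,\ldots,\varphi_m$ turn the input into $m$ scalars, and b) outer functions $g_q:\bbR\to\bbR$, chosen according to the target, act on these scalars one at a time:
\begin{equation}\label{eq:superposition}
 f(\bx)=\sum_{q=1}^m g_q(\varphi_q(\bx)).
\end{equation}

Kolmogorov~\cite{kolmogorov} found $2d+1$ continuous inner functions with which every continuous $f$ on the cube has this form. Sternfeld~\cite{sternfeld} proved that for $d\geq2$ no smaller number works if the outer functions are continuous. His obstruction is analytic: with fewer terms, the outer functions cannot be kept bounded. It leaves open whether the linear system \eqref{eq:superposition} is solvable at all. Ismailov~\cite{ismailov} showed that, with unrestricted $g_q$, Kolmogorov's inner functions represent \textit{every} function, and asked whether $2d+1$ can then be lowered.

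We treat this as a question about discrimination. Seo, Loukas and Perraudin~\cite{seo} proposed to aggregate a multiset by passing its elements through a map $\varphi$ and keeping one histogram per coordinate. Their key observation is that this \textit{projective histogram} is a linear function of the multiplicities, and that a well-chosen $\varphi$ moves the differences between a given list of inputs away from its nullspace. The same linear map is the transpose of \eqref{eq:superposition}. The representation problem thus asks for one $\varphi$ that works for all inputs at once.

Our first and main contribution is a lower bound. For any $2d$ continuously differentiable functions, we construct two different multisets with identical histograms. Dimension counting gives no indication that they exist, as the unknowns and the equations are equally many.

Our second contribution is a matching upper bound. With probability one, $2d+1$ random sums of univariate entire functions discriminate between all finite multisets, and so represent all functions on $\bbR^d$.

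The lower bound needs the inner functions to be $C^1$ on some open set, however small. Ismailov's question allows arbitrary continuous inner functions, and we do not resolve it for those that are nowhere $C^1$.

\subsection{Where our results stand in the literature}

Earlier work falls into two groups. The first concerns superpositions with regular outer functions. Besides the bound of Sternfeld~\cite{sternfeld} (see also~\cite{levin,dzhenzher}), Vitushkin and Henkin~\cite{vitushkin} showed that no finite family of $C^1$ inner functions represents all continuous functions by means of continuous outer functions. Neither result decides our question. Indeed, our upper bound shows that the obstruction of~\cite{vitushkin} disappears when the outer functions are unrestricted.

The second group concerns injective aggregation. When the $\varphi_q$ are linear, the histograms are the X-rays of discrete tomography~\cite{matousek}, and $\Omega(d\log n)$ of them are needed for multisets of size $n$~\cite{dym}. No finite number then works for all sizes, by an explicit construction that depends on linearity. For sum aggregation, lower bounds have been obtained from the Borsuk--Ulam theorem~\cite{wagstaff,syed}. That theorem needs more unknowns than equations, and in our setting it disposes only of a degenerate case.

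We borrow several familiar ideas. These are the language of flexes from rigidity theory, the coding of an interval by contractions~\cite{hutchinson}, and the shifted grids of Kolmogorov in the perturbative form used by Kahane~\cite{kahane}.

\paragraph{Notation.} Vectors are bold and multisets are calligraphic. We write $\varphi=(\varphi_1,\ldots,\varphi_m)$ and refer to the index $q$ as a \textit{channel}. All measures are signed and finitely supported, and $\delta_{\bx}$ is the unit mass at $\bx$. The \textit{marginal} of $\mu=\sum_j\mu_j\delta_{\bx_j}$ in channel $q$ is $\sum_j\mu_j\delta_{\varphi_q(\bx_j)}$. A \textit{tie} is an equality $\varphi_q(\bx)=\varphi_q(\bx')$.

\section{The capacity of smooth projective histograms}

We consider the projective histogram of~\cite{seo} with bins of width zero, so that each channel retains all of its values:

\begin{definition}[Exact projective histogram]
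For $\varphi:D\to\bbR^m$ and a finite multiset $\cX$ in $D$, let
$\hist_\varphi(\cX)=\big(\sum_{\bx\in\cX}\delta_{\varphi_q(\bx)}\big)_{q=1}^m$.
\end{definition}

The elements of its nullspace have a classical name:

\begin{definition}[Closed path]
A closed path of $\varphi$ is a nonzero measure whose marginals all vanish.
\end{definition}

The link with superpositions is a matter of linear algebra. The equivalence of (ii) and (iii) below is due to Ismailov~\cite{ismailov}, who posed his question in terms of closed paths.

\begin{proposition}\label{prop:duality}
The following are equivalent: (i) $\hist_\varphi$ is injective on the finite multisets in $D$; (ii) $\varphi$ has no closed path in $D$; (iii) every $f:D\to\bbR$ has the form \eqref{eq:superposition}.
\end{proposition}

(The proofs are collected in the appendices.)

\subsection{A lower bound at the critical number of channels}

Two multisets of $n$ points have $2nd$ degrees of freedom, and equating their histograms imposes $mn$ equations. The two numbers coincide at $m=2d$. Our main result states that collisions are still unavoidable there:

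\begin{theorem}\label{thm:lower}
Let $d\geq2$ and let $U\subseteq\bbR^d$ be nonempty and open. Every $C^1$ map $\varphi:U\to\bbR^{2d}$ has a closed path.
\end{theorem}

No genericity is assumed, and the inner functions need not be additive. The theorem also rules out approximation. Given a closed path $\mu=\sum_j\mu_j\delta_{\bx_j}$, take a polynomial $f$ with $f(\bx_j)=\operatorname{sign}\mu_j$. Since $\mu$ annihilates every superposition, no choice of outer functions brings the uniform error below one.

\subsection{Analytic inner functions with full capacity}

One more channel removes all collisions, and almost any choice of inner functions will do:

\begin{theorem}\label{thm:upper}
For $1\leq p\leq d$ and $1\leq q\leq 2d+1$, let $\psi_{pq}(t)=\sum_{k\geq0}\gamma_{pqk}\,t^k/k!$, with coefficients independent and uniform in $[-1,1]$. With probability one, the functions $\varphi_q(\bx)=\sum_{p}\psi_{pq}(x_p)$ have no closed path in $\bbR^d$. In that event, every $f:\bbR^d\to\bbR$ can be written as
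\[
 f(\bx)=\sum_{q=1}^{2d+1}g_q\Big(\sum_{p=1}^d\psi_{pq}(x_p)\Big).
\]
\end{theorem}

A family of fewer than $2d$ functions can be padded with constants, so the two theorems determine the threshold:

\begin{corollary}
Let $d\geq2$ and let $D\subseteq\bbR^d$ have nonempty interior. The least number of fixed inner functions that represent every function on $D$ is $2d+1$, whether $\varphi$ is required to be analytic or only $C^1$ on some nonempty open subset of $D$. This is also the least number of channels for which $\hist_\varphi$ is injective.
\end{corollary}

\paragraph{In practice.} Theorem~\ref{thm:lower} applies to every readout that pools each channel separately, whether by binned histograms, sorting, moments or extrema, since all of these are functions of $\hist_\varphi$. Theorem~\ref{thm:upper} is a statement about capacity only. Its outer functions come from extending a linear functional, and by~\cite{vitushkin} they cannot in general be continuous, even when $f$ is.

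\section{An adversary for $2d$ channels}

We now outline how the closed path of Theorem~\ref{thm:lower} is found. It is the sum of two measures:
\begin{itemize}
\item A \textit{frame} comes from a finite set that is held in place by its own ties. We split each of its points into a positive and a negative mass, in such a way that the marginals consist of short dipoles $\delta_{t'}-\delta_t$. If the frame alone yields no closed path, a degree argument lets us prescribe the lengths of these dipoles, up to some positive tolerance. Their positions cannot be prescribed.
\item A \textit{cascade} has the complementary property. Its marginals are dipoles at prescribed positions. Their lengths cannot be prescribed, but they can be made smaller than any tolerance while the support of the cascade grows without bound.
\end{itemize}
The frame supplies the positions and the cascade supplies the lengths. The marginals then cancel, and the sum is nonzero because the cascade has more points than the frame.

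\subsection{Further considerations}

\paragraph{What if there is no frame?} For linear $\varphi$, a translation preserves all ties, so no set is held in place. We show that symmetry is the only possible reason: if frames are missing, some continuous vector field preserves the level sets of every channel. Closed paths then follow from Cramer's rule.

\paragraph{Where is smoothness needed?} Both parts use contractions of the range of $\varphi_1$, obtained by moving along level sets of the other channels. Continuity of the derivatives keeps their rates under control. It also allows us to work with infinitesimal motions of finite sets.

\paragraph{On the size of the multisets.} The construction gives no bound on the number of points. The length of the cascade depends on the tolerance of the frame, which comes from compactness.

\section{Conclusion}

Viewing superpositions through projective histograms, we showed that $2d+1$ smooth inner functions are necessary and sufficient to represent all functions of $d\geq2$ variables. With $2d$ terms, the representation already fails on a finite set of inputs. Whether this remains true for continuous inner functions that are nowhere $C^1$ is open.

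\appendix

\section{Proof of Proposition~\ref{prop:duality}}

The difference of two distinct multisets with equal histograms is a closed path. Conversely, the weights of a closed path solve a homogeneous linear system with integer coefficients. This system has a nonzero integer solution, whose positive and negative parts are distinct multisets with equal histograms. Thus (i) and (ii) are equivalent.

A closed path annihilates every function of the form \eqref{eq:superposition}, so (iii) implies (ii). If (ii) holds, the linear map sending a measure to its $m$ marginals is injective. Hence $\mu\mapsto\int f\,d\mu$ defines a linear functional on the image of this map. Extend it to all $m$-tuples of measures on $\bbR$, and let $g_q(t)$ be its value on the tuple with $\delta_t$ in position $q$ and zeros elsewhere. Taking $\mu=\delta_{\bx}$ gives \eqref{eq:superposition}. \qed

\section{Proof of Theorem~\ref{thm:lower}}

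We use the Brouwer degree and two standard facts~\cite[Chapter~1]{deimling}. Let $\Omega\subset\bbR^n$ be a bounded, open, symmetric neighborhood of $0$, and let $F:\overline\Omega\to\bbR^k$ be continuous and odd. If $k<n$, then $F$ has a zero on $\partial\Omega$ (Borsuk--Ulam). If $k=n$ and $F$ has no zero on $\partial\Omega$, then $\deg(F,\Omega,0)$ is odd (Borsuk).

We are free to replace $U$ by a nonempty open subset. We also use the following observation repeatedly. If $\bx_1,\ldots,\bx_N$ are distinct and $\bx_j^\pm$ are sufficiently close to $\bx_j$, then $\sum_j(\delta_{\bx_j^+}-\delta_{\bx_j^-})$ is nonzero as soon as $\bx_j^+\neq\bx_j^-$ for one $j$.

\subsection{Stacking dipoles}

The first lemma places dipoles end to end, continuously and symmetrically in the two signs.

\begin{lemma}\label{lem:stack}
For every $n\geq1$ there are continuous functions $o_1,\ldots,o_n,L:\bbR^n\to[0,\infty)$ with the following properties, where $o_j^\pm=o_j(\pm\btau)$ and $L^\pm=L(\pm\btau)$:
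\begin{enumerate}
\item[(a)] $\sum_j(\delta_{s+o_j^+}-\delta_{s+o_j^-})=\delta_{s+L^+}-\delta_{s+L^-}$ for all $s\in\bbR$;
\item[(b)] $o_j^+\neq o_j^-$ whenever $|\tau_j|>1$;
\item[(c)] all these functions are at most $n\rho$ when $\|\btau\|_\infty\leq1+\rho$, $\rho\geq0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\ell_j^\pm=\max(\pm\tau_j-1,0)$ and $\kappa(t)=\min(\max(t,0),1)$. Define
\[
 L(\btau)=\sum_j\ell_j^+,\qquad
 o_j(\btau)=\kappa(\tau_j)\sum_{i<j}\ell_i^++\kappa(-\tau_j)\sum_{i<j}\ell_i^-+\ell_j^+.
\]
Then (c) is clear, and $o_j^+-o_j^-=\ell_j^+-\ell_j^-$ gives (b). In (a), the terms with $|\tau_j|\leq1$ vanish. If $\tau_j>1$, then $o_j^-=\sum_{i<j}\ell_i^+$ and $o_j^+=\sum_{i\leq j}\ell_i^+$, so these terms telescope to $\delta_{s+L^+}-\delta_s$. Likewise, the terms with $\tau_j<-1$ sum to $\delta_s-\delta_{s+L^-}$.
\end{proof}

\subsection{Reduction to general position}

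\begin{lemma}\label{lem:degenerate}
If some $d$ of the gradients $\nabla\varphi_q$ are linearly dependent throughout a nonempty open set, then $\varphi$ has a closed path.
\end{lemma}

\begin{proof}
Say these are the first $d$ gradients. The rank of a $C^1$ map is locally constant where it is maximal. We may therefore shrink $U$ so that $(\varphi_1,\ldots,\varphi_d)$ has constant rank less than $d$, and $(\varphi_{d+1},\ldots,\varphi_{2d})$ has constant rank. By the rank theorem, after shrinking again, the first tuple is a function of a $C^1$ submersion $A:U\to\bbR^{d-1}$. The second tuple is either a coordinate system or a function of another such submersion $A'$.

\textit{Case 1: the second tuple is a coordinate system.} In these coordinates, choose a product grid of $N=n^d$ points $\bx_j$, with $n=d+1$. Introduce a variable $\tau_{jp}$ for each point $j$ and coordinate $p$. For each $p$, group the points by their $p$-th coordinate, and apply Lemma~\ref{lem:stack} to each of the resulting $dn$ groups. Let $\bx_j^\pm$ have coordinates $x_{jp}+o_{jp}^\pm$. Consider the equations
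\[
 A(\bx_j^+)-A(\bx_j^-)=0\ \text{ for every }j,\qquad L^+-L^-=0\ \text{ for every group}.
\]
They are odd in $\btau$, and their number is $(d-1)N+dn<dN$. So, for small $\rho>0$, they have a solution with $\|\btau\|_\infty=1+\rho$. By Lemma~\ref{lem:stack}, $\sum_j(\delta_{\bx_j^+}-\delta_{\bx_j^-})$ is a closed path.

\textit{Case 2: the second tuple is a function of $A'$.} Let $A_j=A$ for even $j$ and $A_j=A'$ for odd $j$. The fibers are curves, so there are distinct points $\bx_1,\ldots,\bx_d$ with $A_j(\bx_j)=A_j(\bx_{j+1})$ for $1\leq j<d$. For small $\bu=(\bu_1,\ldots,\bu_d)\in\bbR^{d^2}$, put $\bx_j^\pm=\bc_j\pm\bu_j$. Here $\bc_1=\bx_1$, and $\bc_{j+1}$ is determined by
\[
 A_j(\bx_j^+)+A_j(\bx_j^-)=A_j(\bx_{j+1}^+)+A_j(\bx_{j+1}^-)
\]
within a fixed hyperplane through $\bx_{j+1}$ transversal to the fiber of $A_j$. By the implicit function theorem, the $\bc_j$ are continuous and even in $\bu$.

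Write $[A]_j=A(\bx_j^+)-A(\bx_j^-)$. The $(d+1)(d-1)<d^2$ odd equations
\[
 [A_0]_1=0,\qquad [A_j]_j+[A_j]_{j+1}=0\quad(1\leq j<d),\qquad [A_d]_d=0
\]
have a small nonzero solution. For this solution, $A_j(\bx_j^\pm)=A_j(\bx_{j+1}^\mp)$ for $1\leq j<d$. Thus $\sum_j(\delta_{\bx_j^+}-\delta_{\bx_j^-})$ has zero image under both $A$ and $A'$, and is a closed path.
\end{proof}

If Lemma~\ref{lem:degenerate} does not apply, each $d\times d$ minor of $D\varphi$ is nonzero on a dense open set. After shrinking and translating, we may assume from now on that $0\in U$, that $\varphi(0)=0$, and that \textit{any $d$ of the functions $\varphi_q$ form a $C^1$ coordinate system on $U$}.

\subsection{A family of contractions}\label{sec:contractions}

Let $\bv$ be the vector $\partial/\partial\varphi_1$ at $0$ in the coordinates $\varphi_1,\ldots,\varphi_d$. For $q>d$, let $\bw_q$ be $\partial/\partial\varphi_q$ at $0$ in the coordinates $\varphi_{d+1},\ldots,\varphi_{2d}$. The numbers $\chi_q=d\varphi_q(\bv)\,d\varphi_1(\bw_q)$ are nonzero by general position. They sum to $1$, because $\bv=\sum_{q>d}d\varphi_q(\bv)\bw_q$. As $d\geq2$, they cannot all belong to $\{1,2\}$. After renumbering the last $d$ channels,
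\[
 \lambda=1-\chi_{d+1}\notin\{-1,0,1\}.
\]
Put $a=(\varphi_2,\ldots,\varphi_d)$ and $b=(\varphi_{d+2},\ldots,\varphi_{2d})$. A \textit{pair} is an element $\pi=(\bx,\bx')$ of the $(d+1)$-dimensional $C^1$ manifold $Z=\{(\bx,\bx')\in U^2:b(\bx)=b(\bx')\}$. Define
\[
 y(\pi)=\varphi_1(\bx),\quad y'(\pi)=\varphi_1(\bx'),\quad
 E(\pi)=(a(\bx),\varphi_{d+1}(\bx')),\quad O(\pi)=(a(\bx'),\varphi_{d+1}(\bx)).
\]
At $(0,0)$, the kernel of $dE$ on the tangent space of $Z$ is spanned by $(\bv,\bv-d\varphi_{d+1}(\bv)\bw_{d+1})$. On this vector, $dy=1$ and $dy'=\lambda$. So $(E,y)$ is a chart of $Z$ near $(0,0)$, and the slope $dy'/dy$ along the level curve of $E$ equals $\lambda$ at that point. Exchanging $\bx$ and $\bx'$ shows that $(O,y)$ is also a chart, with slope $1/\lambda$.

If $|\lambda|>1$, interchange the names $E$ and $O$ and replace $\lambda$ by $1/\lambda$. Under either naming, one of $E,O$ reads $a$ from $\bx$ and $\varphi_{d+1}$ from $\bx'$, and the other does the reverse. Set $\Lambda=|\lambda|<1$. Restrict $Z$ to a neighborhood of $(0,0)$ on which both charts are diffeomorphisms, both slopes have constant sign, and
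\begin{equation}\label{eq:slopes}
 \Big|\frac{dy'}{dy}\Big|\in[\Lambda^{1.1},\Lambda^{0.9}]\ \text{ for fixed }E,\qquad
 \Big|\frac{dy'}{dy}\Big|\in[\Lambda^{-0.9},\Lambda^{-1.1}]\ \text{ for fixed }O.
\end{equation}

Let $h_{\be}(t)$ be the value of $y'$ on the pair with $E=\be$ and $y=t$. Choose a compact interval $I$ centered at $0$, and then a closed ball $B\subset\bbR^d$ centered at $0$, such that $B\times I$ lies in the image of the chart and $h_{\be}(I)\subseteq I$ for all $\be\in B$. Each $h_{\be}$ is an injective contraction of $I$. Its fixed point $t_{\be}$ depends continuously on $\be$.

Finally, put $\be(\bx)=(a(\bx),\varphi_{d+1}(\bx))$. Fix an open ball $U_0$ around $0$ on which $(\bx,\bx)\in Z$, $\be(\bx)\in\operatorname{int}B$ and $\varphi_1(\bx)\in\operatorname{int}I$. Considering the pair $(\bx,\bx)$ shows that
\begin{equation}\label{eq:fixed}
 t_{\be(\bx)}=\varphi_1(\bx)\qquad\text{for all }\bx\in U_0.
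\end{equation}

\subsection{Symmetry or rigidity}

A \textit{flex} of a set $S\subseteq U$ is a map $V:S\to\bbR^d$ that preserves ties to first order:
\[
 \nabla\varphi_q(\bx)\cdot V(\bx)=\nabla\varphi_q(\bx')\cdot V(\bx')
 \qquad\text{whenever }\bx,\bx'\in S\text{ and }\varphi_q(\bx)=\varphi_q(\bx').
\]
A finite set is \textit{rigid} if its only flex is zero.

\begin{lemma}\label{lem:symmetry}
If an open set has a continuous flex that is not identically zero, then $\varphi$ has a closed path.
\end{lemma}

\begin{proof}
Write $\nabla\varphi_q\cdot V=\xi_q\circ\varphi_q$. The function $\xi_q$ is continuous, since $\varphi_q$ is a submersion. Pass to a ball, with center $\bx_*$, on which $V\neq0$ and each $\xi_q\circ\varphi_q$ is either identically zero or nowhere zero. Let $Q$ be the set of channels of the second kind, and let $r=|Q|\geq1$. For $q\in Q$, let $\theta_q$ be the primitive of $1/\xi_q$ vanishing at $\varphi_q(\bx_*)$. It is strictly monotone. Along any trajectory of $V$, the function $\theta_q\circ\varphi_q$ grows at unit speed for $q\in Q$, and $\varphi_q$ is constant for $q\notin Q$.

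Fix $q_0\in Q$. Since $d\geq2$, we can choose distinct points $\bx_0,\ldots,\bx_r$ arbitrarily close to $\bx_*$ with equal values of $\varphi_{q_0}$. Peano's theorem gives trajectories $\Gamma_j:[-T,T]\to U$ with $\Gamma_j(0)=\bx_j$, where $T>0$ does not depend on how close the points are. They are injective and pairwise disjoint. Indeed, if $\Gamma_i(t)=\Gamma_j(t')$, then channel $q_0$ gives $t=t'$, and then $\varphi(\bx_i)=\varphi(\bx_j)$, so $i=j$.

Put $c_{qj}=\theta_q(\varphi_q(\bx_j))$. We may assume $|c_{qj}|\leq T/(2r)$. Finitely supported measures on $\bbR$ form an integral domain under convolution, as one sees by looking at the largest point of the support. By Cramer's rule, applied to a largest nonzero minor, the $r$ equations in $r+1$ unknowns
\[
 \sum_{j=0}^r\delta_{c_{qj}}*\nu_j=0\qquad(q\in Q)
\]
have a nonzero solution in which each $\nu_j$ is zero or a signed minor of the matrix $(\delta_{c_{qj}})$. These measures are supported in $[-T/2,T/2]$. Convolving them with $\delta_{T/2}-\delta_0$ gives a nonzero solution, supported in $[-T,T]$, in which each $\nu_j$ has total mass zero.

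Let $\mu$ be the sum of the images of the $\nu_j$ under the $\Gamma_j$. It is nonzero. Its marginals vanish for $q\in Q$ by the equations, and for $q\notin Q$ because the masses are zero.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $\varphi$ has no closed path. For every finite $Y\subset U_0$ and every $\eta>0$, some rigid set contains a point within distance $\eta$ of each point of $Y$.
\end{lemma}

\begin{proof}
Enlarge $Y$ to $\{\bz_1^0,\ldots,\bz_M^0\}\subset U_0$ so that the values $t_i=\varphi_1(\bz_i^0)$, in nondecreasing order, span a nondegenerate interval $J$ and satisfy $t_{i+1}-t_i\leq\Lambda^{2.2}|J|$. We let $\bz=(\bz_1,\ldots,\bz_M)\in\bbR^{dM}$ vary near $\bz^0$.

\textit{Step 1: points that follow $\bz$.} Consider a finite family of $C^1$ maps $\bx_l(\bz)$ into $U$, defined near $\bz^0$ and including the maps $\bz\mapsto\bz_i$. Call it \textit{determined} if, for each $\bz$, every flex $V$ of the set $\{\bx_l(\bz)\}_l$ satisfies
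\[
 V(\bx_l(\bz))=D\bx_l(\bz)\,\bzeta\ \text{ for all }l,\qquad\text{where }\bzeta=(V(\bz_1),\ldots,V(\bz_M)).
\]
The maps $\bz\mapsto\bz_i$ form a determined family, and finite unions of determined families are determined. A determined family remains so when we add either
\begin{enumerate}
\item[(1)] a point defined by ties with existing points in $d$ different channels; or
\item[(2)] both points of the pair defined by $E=\be(\bz_i)$ and $y=\varphi_1(\bx_l(\bz))$.
\end{enumerate}
In both cases the defining equations, including $b(\bx)=b(\bx')$ in (2), are ties. Their linearizations determine the velocities of the new points uniquely, and both $V$ and the derivative along $\bzeta$ satisfy them.

Call a map \textit{constructible} if it belongs to a determined family. Call it \textit{approximable} if it is a $C^1$ limit of constructible maps on some neighborhood of $\bz^0$.

\textit{Step 2: reaching every value in $J$.} Let $H_i=h_{\be(\bz_i)}\circ h_{\be(\bz_i)}$, whose slope lies in $[\Lambda^{2.2},\Lambda^{1.8}]$. At $\bz^0$ it fixes $t_i$, by \eqref{eq:fixed}. There, $H_i(J)\subseteq J$ extends at least $\Lambda^{2.2}(t_M-t_i)$ to the right of $t_i$, and $H_{i+1}(J)$ extends at least $\Lambda^{2.2}(t_{i+1}-t_1)$ to the left of $t_{i+1}$. Hence these images cover $J$.

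For a word $w\in\{1,\ldots,M\}^{\mathbb N}$, put
\[
 T_{w,k}(\bz)=H_{w_1}\circ\cdots\circ H_{w_k}(\varphi_1(\bz_1)).
\]
By (2), this is the first channel of a constructible map. By contraction, $T_{w,k}$ converges to a limit $T_w$ as $k\to\infty$, uniformly in $w$ and in $\bz$ from a closed ball around $\bz^0$.

The derivatives converge uniformly as well. Indeed, the chain rule gives
\[
 DT_{w,k}=\sum_{j=1}^k\Big(\prod_{i<j}\partial_tH_{w_i}\Big)D_{\bz}H_{w_j}+r_k,
\]
where the remainder $r_k$ is at most a constant times $\Lambda^{1.8k}$, and the derivatives of $H_{w_j}$ are evaluated at $H_{w_{j+1}}\circ\cdots\circ H_{w_k}(\varphi_1(\bz_1))$. The $j$-th term is at most a constant times $\Lambda^{1.8j}$. It converges uniformly as $k\to\infty$, because its arguments do and the derivatives of the $H_i$ are uniformly continuous.

Thus $w\mapsto T_w$ is continuous from the compact space of words to $C^1$. The covering property shows that every point of $J$ equals $T_w(\bz^0)$ for some $w$.

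\textit{Step 3: reaching a box of points.} Fix $i$, and let $J_i\subseteq J$ be a sufficiently short nondegenerate compact interval containing $t_i$. For words with $T_w(\bz^0)\in J_i$, define $\bx_w(\bz)$ by $\varphi_1=T_w(\bz)$ and $b=b(\bz_i)$. At $\bz^0$, these points fill an arc containing $\bz_i^0$. By general position, each of $\varphi_1,\ldots,\varphi_d$ is strictly monotone on this arc.

Given $d$ such words $w^1,\ldots,w^d$, define $\bx(\bz)$ by $\varphi_q(\bx(\bz))=\varphi_q(\bx_{w^q}(\bz))$ for $q\leq d$. These maps are approximable, by (1) and Step 2. Their values at $\bz^0$ fill a set $P_i\ni\bz_i^0$ that is a nondegenerate closed box in the coordinates $\varphi_1,\ldots,\varphi_d$. Moreover, the data $(\bx(\bz^0),D\bx(\bz^0))$ range over a compact set.

\textit{Step 4: the alternative.} Consider the differentials at $\bz^0$ of all functions
\begin{equation}\label{eq:tiefunction}
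 \varphi_q(\bx(\bz))-\varphi_q(\bx'(\bz))
\end{equation}
that vanish at $\bz^0$, where $\bx$ and $\bx'$ are approximable. Suppose that they all annihilate some $\bzeta\neq0$. Then $V(\bx(\bz^0))=D\bx(\bz^0)\bzeta$ is well defined, because the gradients $\nabla\varphi_q$ span $\bbR^d$, and it is a flex. Choose $i$ with $\bzeta_i\neq0$. The graph of $V$ over $P_i$ is compact, so $V$ is continuous on $P_i$. Since $V(\bz_i^0)=\bzeta_i$, it does not vanish identically on the interior of $P_i$. Lemma~\ref{lem:symmetry} gives a closed path, contrary to assumption.

Therefore some $dM$ of the functions \eqref{eq:tiefunction} have independent differentials at $\bz^0$. Replace the maps involved by constructible maps that are sufficiently close in $C^1$. The new functions have a common zero $\bz$, as close to $\bz^0$ as we wish, at which their differentials are still independent. Evaluate at $\bz$ a determined family containing all these maps. For any flex of the resulting set, the $dM$ ties force $\bzeta=0$, and so the flex vanishes. This set is rigid and contains $\bz_1,\ldots,\bz_M$.
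\end{proof}

\subsection{The cascade}

Call $\bomega=(\be,t_1,t_2,t_3)\in\bbR^{d+3}$ \textit{admissible} if $\be\in\operatorname{int}B$, the $t_r\in\operatorname{int}I$ are distinct, and
\begin{equation}\label{eq:admissible}
 \Lambda^{0.9}\max_r|t_r-t_{\be}|<\min_r|t_r-t_{\be}|.
\end{equation}
This is an open condition. We give each coordinate $\omega_l$ a channel $q(l)$ and a sign $\varepsilon_l$. The $t_r$ have channel $1$ and sign $+$. The coordinates of $\be$ have channels $2,\ldots,d+1$, with sign $+$ if $E$ reads that channel from $\bx$, and sign $-$ if it reads it from $\bx'$.

\begin{lemma}\label{lem:cascade}
Let $K$ be a compact set of admissible vectors, $\eta>0$ and $n\geq1$. There are continuous maps $\Delta:K\times[-1,1]^3\to\bbR^{d+3}$ and $R:K\times[-1,1]^3\to\bbR^3$ such that:
\begin{enumerate}
\item[(a)] $\|\Delta\|_\infty<\eta$ everywhere;
\item[(b)] $\sigma_rR_r(\bomega,\bsigma)>0$ whenever $|\sigma_r|=1$;
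\item[(c)] if $R(\bomega,\bsigma)=0$, there is a measure $\nu$ on $U$, with at least $n$ points in its support, whose marginal in each channel $q$ is $\sum_{l:\,q(l)=q}\varepsilon_l(\delta_{\omega_l+\Delta_l}-\delta_{\omega_l})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k$ be a large even integer. All estimates below are uniform in $(\bomega,\bsigma)$.

\textit{Construction.} Start from the six numbers
\[
 y_{2r-1}^0=t_r,\qquad y_{2r}^0=t_r+\sigma_r\Lambda^{1.5k}\qquad(r=1,2,3).
\]
We define pairs $\pi_1^1,\ldots,\pi_6^1,\pi_1^2,\ldots,\pi_6^k$ in this order. The pair $\pi_i^j$ has $y=y_i^{j-1}$. If $i$ is even, it has the same value of $O$ as its predecessor. If $i$ is odd, it has the same value of $E$ as its predecessor, with $E(\pi_1^1)=\be$. We then set $y_i^j=y'(\pi_i^j)$.

Write $g_i^j=y_{i+1}^j-y_i^j$ for $1\leq i\leq5$. The pairs $\pi_i^j$ and $\pi_{i+1}^j$ share $O$ for odd $i$, and $E$ for even $i$. By the mean value theorem, $g_i^j$ equals $g_i^{j-1}$ times the corresponding slope in \eqref{eq:slopes}. In particular,
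\begin{equation}\label{eq:oddgaps}
 |g_i^j|\leq\Lambda^{1.5k-1.1j}\leq\Lambda^{0.4k}\qquad\text{for odd }i.
\end{equation}

We check by induction that the construction never leaves the compact set $\{(E,y)\in B\times I\}$, which also justifies these estimates. A step with fixed $E$ stays in this set, and $h_{\be}(I)\subseteq I$ keeps all the $y_i^j$ in $I$. A step with fixed $O$ changes $y$ by at most $\Lambda^{0.4k}$. For large $k$, the whole segment therefore lies in the chart $(O,y)$, and $E$ changes by at most $C\Lambda^{0.4k}$, with $C$ independent of $k$. The total change of $E$ is at most $3Ck\Lambda^{0.4k}$, which tends to zero, so $E$ stays in $B$.

All the pairs depend continuously on $(\bomega,\bsigma)$. Since $y_i^j=h_{E(\pi_i^j)}(y_i^{j-1})$ and these maps are uniform contractions, we also have
\begin{equation}\label{eq:tracking}
 \max_{0\leq j\leq k}\big|y_i^j-h_{\be}^j(t_r)\big|\to0\quad\text{as }k\to\infty,\qquad i\in\{2r-1,2r\},
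\end{equation}
where $h_{\be}^j$ is the $j$-th iterate. Define
\[
 \Delta=\big(E(\pi_6^k)-\be,\ g_1^0,\ g_3^0,\ g_5^0\big),\qquad
 R=\big(g_1^k-g_4^k,\ \ g_3^k+g_2^k+g_4^k,\ \ g_5^k-g_2^k\big).
\]
Then (a) holds for large $k$. If $|\sigma_r|=1$, then $g_{2r-1}^k$ has the sign of $\sigma_r$, because $k$ is even, and its modulus is at least $\Lambda^{0.6k}$. As $|g_2^k|+|g_4^k|\leq2|I|\Lambda^{0.9k}$, property (b) holds for large $k$.

\textit{Marginals.} Suppose that $R=0$. Then $y_1^k=y_4^k$, $y_2^k=y_5^k$ and $y_3^k=y_6^k$. Write $\pi_i^j=(\bx_{i,j},\bx'_{i,j})$ and set
\[
 \nu=\sum_{j=1}^k\sum_{i=1}^6(-1)^i\big(\delta_{\bx_{i,j}}-\delta_{\bx'_{i,j}}\big).
\]
In the channels of $b$, each pair cancels on its own. In channel $1$, the sum telescopes to $\sum_i(-1)^i(\delta_{y_i^0}-\delta_{y_i^k})$, and the terms with $y_i^k$ cancel by the three equalities above. In each of the channels $2,\ldots,d+1$, a pair contributes one coordinate of $O$ and one of $E$. The former cancel between $\pi_{2r-1}^j$ and $\pi_{2r}^j$. The latter cancel between each pair with even $i$ and its successor, leaving only those of $\pi_1^1$ and $\pi_6^k$. This gives the marginals in (c).

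\textit{Support.} For large $k$ we have $g_4^0\neq0$, because $t_2\neq t_3$. Thus $g_1^k=g_4^k\neq0$, and so $g_1^j\neq0$ for every $j$.

By \eqref{eq:admissible} and the injectivity of $h_{\be}$, the numbers $h_{\be}^j(t_r)$, for $j\geq0$ and $r=1,2,3$, are pairwise distinct and different from $t_{\be}$. They converge to $t_{\be}$ uniformly on $K$. By compactness, there is $\theta>0$ such that each $h_{\be}^j(t_1)$ with $1\leq j\leq n$ is more than $2\theta$ away from all the others. By \eqref{eq:tracking}, for large $k$ the restriction of $\nu$ to the slab $\{|\varphi_1-h_{\be}^j(t_1)|<\theta\}$ is
\[
 \big(\delta_{\bx_{2,j+1}}-\delta_{\bx_{1,j+1}}\big)-\big(\delta_{\bx'_{2,j}}-\delta_{\bx'_{1,j}}\big).
\]
Both brackets are nonzero, since $g_1^j\neq0$. By the equalities of $O$, the two points of one bracket agree in $a$, and those of the other agree in $\varphi_{d+1}$. If the brackets were equal, two distinct points would agree in all the coordinates $\varphi_2,\ldots,\varphi_{d+1}$, which is impossible. So each of these $n$ disjoint slabs meets the support of $\nu$.
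\end{proof}

\subsection{Attaching the cascade to a frame}

Suppose, for contradiction, that $\varphi$ has no closed path.

\paragraph{The rigid set.} Take the origin, together with three points of $U_0$ whose values of $\varphi_1$ are positive, distinct and nearly equal. As $t_{\be(0)}=0$, the vector formed by $\be(0)$ and these three values is admissible. Lemma~\ref{lem:rigid} gives a rigid set $S=\{\bx_1,\ldots,\bx_N\}$ containing points near these four. We thus obtain an admissible vector $\bomega^0$, each of whose coordinates $\omega_l^0$ is the value of $\varphi_{q(l)}$ at a point of $S$.

By rigidity, some $dN$ ties of $S$ have linearly independent linearizations. In each channel the chosen ties form a forest on $S$, since a cycle would give a linear dependence. Call the components of these forests \textit{classes}, counting isolated points too. There are $2dN-dN=dN$ classes in total. Let $C(j,q)$ be the class of $\bx_j$ in channel $q$, and let $s_C^0$ be the common value of that channel on the class $C$. There are distinct classes $C_1,\ldots,C_{d+3}$ such that $C_l$ belongs to channel $q(l)$ and $s_{C_l}^0=\omega_l^0$.

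For $\bc=(\bc_1,\ldots,\bc_N)$ and $\bs=(s_C)_C$, define
\[
 G(\bc,\bs)=\big(\varphi_q(\bc_j)-s_{C(j,q)}\big)_{j,q}\in\bbR^{2dN}.
\]
This map has $2dN$ variables and vanishes at $\bc=(\bx_j)_j$, $\bs=\bs^0$. Its differential there is injective by the choice of the ties, and hence invertible.

\paragraph{The frame.} Introduce $\btau=(\tau_{jq})\in\bbR^{2dN}$, and apply Lemma~\ref{lem:stack} to each class. This gives vectors $o^\pm=(o_{jq}^\pm)$ and $L^\pm=(L_C^\pm)$. For small $\rho>0$, let
\[
 \Omega=\{(\bu,\btau)\in\bbR^{dN}\times\bbR^{2dN}:\ \|\bu\|_\infty<\rho,\ \|\btau\|_\infty<1+\rho\}.
\]
By the implicit function theorem, the equation
\[
 G(\bc+\bu,\bs)+G(\bc-\bu,\bs)=o^++o^-
\]
determines $(\bc,\bs)$, near its reference value, as a continuous function on $\overline\Omega$. By uniqueness this function is even. Therefore the map $F:\overline\Omega\to\bbR^{3dN}$ given by
\[
 F(\bu,\btau)=\big(G(\bc+\bu,\bs)-G(\bc-\bu,\bs)-o^++o^-,\ \ L^+-L^-\big)
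\]
is odd. Put $\mu=\sum_j(\delta_{\bc_j+\bu_j}-\delta_{\bc_j-\bu_j})$. When the first block of $F$ vanishes, we have $\varphi_q(\bc_j\pm\bu_j)=s_{C(j,q)}+o_{jq}^\pm$. The marginal of $\mu$ in channel $q$ is then
\begin{equation}\label{eq:framemarginal}
 \sum_{C\text{ in channel }q}\big(\delta_{s_C+L_C^+}-\delta_{s_C+L_C^-}\big).
\end{equation}

At a zero of $F$ on $\partial\Omega$ we would have $\bu\neq0$, either directly or by Lemma~\ref{lem:stack}(b). For small $\rho$, the measure $\mu$ would then be a closed path. Hence
\[
 \eta=\min_{\partial\Omega}\|F\|_\infty>0,
\]
and $\deg(F,\Omega,0)$ is odd by Borsuk's theorem.

\paragraph{The coupling.} Define $\bomega(\bu,\btau)$ by $\omega_l=s_{C_l}+L_{C_l}^{\varepsilon_l}$. We take $\rho$ small enough, from the outset, that the compact set $K=\bomega(\overline\Omega)$ consists of admissible vectors. Apply Lemma~\ref{lem:cascade} with this $K$, the above $\eta$, and $n=2N+1$.

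Let $\widetilde\Delta\in\bbR^{3dN}$ have the entry $\varepsilon_l\Delta_l(\bomega,\bsigma)$ in the position of $L_{C_l}^+-L_{C_l}^-$, for each $l$, and zeros elsewhere. On $\overline\Omega\times[-1,1]^3$, consider the homotopy
\[
 \big(F+t\widetilde\Delta,\ \ (1-t)\bsigma+tR(\bomega,\bsigma)\big),\qquad 0\leq t\leq1.
\]
It has no zero on the boundary. Over $\partial\Omega$ this follows from property (a), and on the faces $|\sigma_r|=1$ it follows from property (b). Its degree at $t=0$ is odd, so it has a zero at $t=1$.

At this zero, $R=0$, and property (c) provides a measure $\nu$. The first block of $F$ vanishes, so the marginals of $\mu$ are given by \eqref{eq:framemarginal}. Every class other than the $C_l$ has $L_C^+=L_C^-$ and contributes nothing. For $C_l$ we have $L_{C_l}^+-L_{C_l}^-=-\varepsilon_l\Delta_l$, and so its contribution is
\[
 -\varepsilon_l\big(\delta_{\omega_l+\Delta_l}-\delta_{\omega_l}\big).
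\]
Thus all marginals of $\mu+\nu$ vanish. The support of $\mu$ has at most $2N$ points and that of $\nu$ has at least $2N+1$, so $\mu+\nu\neq0$. This is a closed path, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We show that, almost surely, the ties of a closed path would survive every small continuous perturbation of the $\psi_{pq}$. We then exhibit a perturbation that they cannot survive.

\paragraph{Patterns.} A \textit{pattern} consists of positive integers $n_1,\ldots,n_d$, a nonempty set $S\subseteq\prod_p\{1,\ldots,n_p\}$, and, for each channel, a partition of $S$ into blocks of size at least two. Let $n=\sum_pn_p$. Let $W\subset\bbR^n$ be the open set of vectors $\bt=(t_{p,i})$ such that $t_{p,1},\ldots,t_{p,n_p}$ are distinct for each $p$. Such a vector assigns distinct points $(t_{1,i_1},\ldots,t_{d,i_d})$ to the elements of $S$. We say that it \textit{realizes} the pattern if each $\varphi_q$ is constant on every block of the $q$-th partition.

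In the support of a closed path, every point is tied to another point in every channel, so the support realizes some pattern. There are countably many patterns. It thus suffices to prove that a fixed pattern almost surely has no realization.

\paragraph{Realizations are stable.} The conditions in channel $q$ are homogeneous linear equations, with fixed coefficients, on the vector $\Psi_q(\bt)=(\psi_{pq}(t_{p,i}))_{p,i}\in\bbR^n$. Discard the redundant ones and write the rest as $\boldsymbol{A}_q\Psi_q(\bt)=0$, with $\boldsymbol{A}_q$ of full row rank. The realizations are the zeros of $\Theta(\bt)=(\boldsymbol{A}_q\Psi_q(\bt))_q$ on $W$.

Fix all the coefficients $\gamma_{pqk}$ with $k\geq n$. By Lagrange interpolation, for each $\bt\in W$ the value $\Theta(\bt)$ is a surjective affine function of the remaining coefficients. So $\Theta$ is a smooth submersion in $\bt$ and these coefficients jointly. The parametric transversality theorem~\cite[Chapter~2]{gp} then states that, for almost every choice of these coefficients, $0$ is a regular value of $\bt\mapsto\Theta(\bt)$. The set of coefficient sequences for which this fails is $\sigma$-compact, hence measurable, and it has probability zero by Fubini's theorem.

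Suppose that $0$ is a regular value and that $\Theta(\bt^0)=0$. On a suitable affine subspace through $\bt^0$, the map $\Theta$ is a local diffeomorphism. By degree theory, every continuous map sufficiently close to it in the uniform norm has a zero near $\bt^0$. Consequently there are $\eta>0$ and a compact interval $J$ with the following property. Any continuous functions $\widetilde\psi_{pq}$ within $\eta$ of the $\psi_{pq}$ on $J$ admit a realization of the pattern in $J^d$, whose points are at $\ell_\infty$-distance at least $\eta$ from each other.

\paragraph{A perturbation without realizations.} For small $h>0$, let the \textit{gaps} of channel $q$ be the open intervals $(h(l-1),hl)$ with $l\equiv q\pmod{2d+1}$. Let its \textit{plateaus} be the closed intervals between consecutive gaps. A real number lies in a gap of at most one channel. Hence every point of $\bbR^d$ lies in a product of plateaus for at least $d+1$ channels.

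Take $h$ so small that $2dh<\eta$, and that each $\psi_{pq}$ is within $\eta/2$ on $J$ of a continuous function that is constant on the plateaus of channel $q$. Adjust these finitely many constants slightly so that, in each channel, different products of plateaus receive different values of $\sum_p\widetilde\psi_{pq}(x_p)$. Consider the realization provided above for these functions.

We count the incidences between a point and a channel in which that point lies in a product of plateaus. There are at least $(d+1)|S|$ of them. On the other hand, no product of plateaus contains two points of the realization, so each block contains at most one incident point. Blocks have size at least two, so there are at most $(2d+1)|S|/2$ incidences. This is a contradiction.

Thus there is almost surely no closed path, and the representation follows from Proposition~\ref{prop:duality}. \qed

\end{document}
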